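# Nonparametric Regression When Only Individuals Are Weakly Separable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Economic theory attaches weak separability to the individual consumer or firm. A regression function is an average over individuals, and averaging destroys separability. This paper determines how much dimension reduction survives. Each individual has a bounded, nested weakly separable response to $d$ regressors that are independent of her type. Her aggregators may be discontinuous and may differ arbitrarily from those of others. Only the population mean is required to have Hölder smoothness $r$.

For fixed $d$, regressors with a bounded density and any family of nesting trees, I show that the minimax integrated squared error is $n^{-2r/(2r+d^*)}$, up to a factor $\log^2 n$, and I give a formula for $d^*$. For binary trees with scalar leaves and $r\ge 1/2$, $d^*\le 4r$ whatever $d$ is, even if trees differ across individuals. I also obtain (i) the smoothness threshold above which separability stops restricting the mean near a constant, (ii) the rate without logarithms for one separable group, (iii) bounds for polynomial time estimators, the lower one conditional on the hardness of noisy parity, and (iv) a rate for average demand under heterogeneous utility trees with normal goods, whose exponent depends only on the number of branches per node.

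## 1 Introduction

A regression function of $d$ variables with $r$ derivatives can be estimated with integrated squared error of order $n^{-2r/(2r+d)}$, and no better (Stone, 1982). Pinkse (1999) proposed to lower the $d$ in this exponent with a restriction taken from economic theory. If the regression function is $m\{x,g(z)\}$, with $m$ monotonic in the scalar $g$, then under suitable smoothness conditions his estimator behaves as if the dimension were $\max(d_x+1,d_z)$. He suggested that nesting could bring it down to two.

The economic argument, however, concerns one agent. Unobserved heterogeneity accounts for much of the variation in micro data, and individual restrictions need not carry over to conditional means (Lewbel, 2001; Hausman and Newey, 2016). If half of a population responds with $xz_1$ and the other half with $(1-x)z_2$, then everybody is weakly separable but the regression function is not.

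I therefore impose separability on individuals only and leave their distribution unrestricted. The main result, Theorem 3, gives the minimax exponent for every degree of smoothness and every family of trees. A single separable group turns out to be worth little, and is worth nothing if $2r\ge\min(d_x,d_z)$. Nesting, in contrast, keeps the effective dimension bounded as $d$ grows. The shape of the tree matters through an unexpected quantity, namely what is left at a node once its two largest branches are removed.

Optimal rates are known when the regression function is itself a composition of smooth functions; see Horowitz and Mammen (2007), Baraud and Birgé (2014), Schmidt-Hieber (2020) and Nagler and Langer (2026). Those classes are not closed under averaging, and the aggregators here are not smooth. Coordinatewise monotonicity does survive averaging, but its rate $n^{-1/d}$ deteriorates with the dimension (Gao and Wellner, 2007; Han et al., 2019).

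Mixtures have been studied for ridge functions by Barron (1993) and Bach (2017), and for neural network utilities by Aouad and Désir (2022). Carl, Kyrezi and Pajor (1999) bound the entropy of general convex hulls. The closest work on one separable group concerns matrices that are monotone after permutation, and sums of them (Chatterjee, 2015; Shah, Balakrishnan and Wainwright, 2019). I know of no earlier minimax rate for smooth means of nested separable responses. The rounding step in Lemma 3 carries to trees a device of Meka and Zuckerman (2013) for monotone branching programs.

Section 2 sets out the model and section 3 its empirical content. Section 4 defines the estimators and section 5 gives their rates. Sections 6 to 8 treat input parameters, computation and demand systems, and section 9 concludes. Proofs are collected in the appendix.

## 2 Weak Separability

The regressors are $W\in[0,1]^d$. A *tree* $T$ is a rooted tree with at least two nodes in which each node $v$ owns a set $F_v$ of $d_v$ regressors. Every regressor has one owner, and $F_v$ may be empty only if $v$ has at least two children. There are finitely many trees, each with fewer than $2d$ nodes.

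**Definition 1** *A function $\varphi$ is $T$-separable if $\varphi=g_{\rm root}$, where*
$$g_v(w)=m_v\big(w_{F_v},\{g_c(w)\}_{c\text{ child of }v}\big)$$
*and each real-valued $m_v$ is nondecreasing in every $g_c$.*

Nothing is assumed about the dependence of $m_v$ on $w_{F_v}$. Pinkse's model is the *two-node tree*, in which $w=(x,z)$, the root owns $x$ and its child owns $z$.

**Definition 2** *Let $\mathcal T$ be a nonempty family of trees. A $\mathcal T$-population is a random element $\varepsilon$ of any measurable space, together with a jointly measurable function $\varphi(w,\varepsilon)\in[0,1]$, such that each $\varphi(\cdot,\varepsilon)$ is $T$-separable for some $T\in\mathcal T$. The set of all means $a(w)=E\varphi(w,\varepsilon)$ is denoted by $\mathcal A(\mathcal T)$.*

Both the tree and the aggregators may depend on $\varepsilon$. In an earnings equation, for example, each worker may combine schooling and training into a skill index by a formula of her own. If a separable outcome $Y$ is unbounded, then $I(Y>y)$ is bounded and separable, so the results apply to its conditional distribution function at each $y$.

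Deleting a node $v$ splits the tree into *branches*, one for each child and one for the parent, if there is one. Let
$$b_1(v)\ge b_2(v)\ge b_3(v)\ge\cdots$$
be the numbers of regressors in these branches, followed by zeros. Thus $d=d_v+\sum_i b_i(v)$.

Put $\bar r=\lceil r\rceil$ for $r>0$. The Hölder ball $\mathcal H(r,L)$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $1,\dots,\bar r-1$ are bounded by $L$, and whose partial derivatives of order $\bar r-1$ are Hölder continuous with exponent $r-\bar r+1$ and constant $L$. Write $\mathcal A_r=\mathcal A(\mathcal T)\cap\mathcal H(r,L)$.

## 3 Identification

If $Y=\varphi(W,\varepsilon)$ and $\varepsilon$ is independent of $W$, then $a$ is the regression function. The distribution of the responses is not identified: for any binary separable $\varphi$, an equal mixture of $\varphi$ and $1-\varphi$ makes $Y$ a fair coin. I therefore estimate only $a$. The first question is whether separability restricts it at all. Let $\bar b$ be the minimum of $b_1(v)+b_2(v)$ over all nodes of all trees in $\mathcal T$.

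**Theorem 1** *(i) If $2r>\bar b$, there is an $\eta>0$ such that $1/2+f\in\mathcal A(\mathcal T)$ for every $f\in\mathcal H(r,\eta)$ with $|f|\le\eta$. (ii) If $2r<\bar b$, there is no such $\eta$.*

Part (i) is in the spirit of Sonnenschein (1973). Every sufficiently smooth function, after a change of location and scale, is the mean of a separable population. No restriction on marginal rates of substitution survives, so tests based on them cannot reject individual separability. What does survive is a limit on how much the mean can oscillate at each scale.

## 4 Estimation Method

The first estimator applies to any $\mathcal T$. Choose a smallest subset $\mathcal N_\epsilon$ of $\mathcal A_r$ that comes within $\epsilon$ of every member of $\mathcal A_r$ in $L^2([0,1]^d)$, and let
$$\hat a_\epsilon\in\arg\min_{f\in\mathcal N_\epsilon}\sum_{i=1}^n\{Y_i-f(W_i)\}^2 .$$

The second is for the two-node tree. Let $\Gamma_\ell$ be the set of midpoints of the regular partition of $[0,1]^d$ into $N^d$ cubes, with $N=\bar r2^\ell$. Each dyadic cube of side $2^{-\ell}$ contains $\bar r^d$ of these points. For a function $\theta$ on $\Gamma_\ell$, let $\Pi_\ell\theta$ be its interpolant on each dyadic cube by a polynomial of degree below $\bar r$ in each variable. Then
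$$\Pi_\ell\theta(w)=\sum_{j=1}^{\bar r^d}\lambda_j(w)\theta\{\gamma_j(w)\},\qquad |\lambda_j|\le C,\qquad \|f-\Pi_\ell f\|_\infty\le CL2^{-\ell r}\tag{1}$$
for $f\in\mathcal H(r,L)$. Here the $\gamma_j(w)$ are the grid points in the cube containing $w$, and $C$ depends only on $d$ and $r$. The last bound holds because $\Pi_\ell$ reproduces Taylor polynomials of degree $\bar r-1$.

View $\theta$ as a matrix with $N^{d_x}$ rows and $N^{d_z}$ columns, and let $\Theta$ be the convex hull of the separable zero-one matrices. The estimator $\hat a_\Theta$ is the least squares fit over $\{\Pi_\ell\theta:\theta\in\Theta\}$.

## 5 Main Results

**Assumption A** *The observations are i.i.d. copies of $(W,Y)$, where $Y=\varphi(W,\varepsilon)$ for a $\mathcal T$-population and $\varepsilon$ is independent of $W$.*

**Assumption B** *$a\in\mathcal H(r,L)$, where $r,L>0$.*

**Assumption C** *$W$ has a density bounded above by $\bar f\ge1$.*

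Assumption B concerns the mean alone, so discrete outcomes are allowed. The density in Assumption C need not be known, continuous or bounded away from zero. From here on $c$ and $C$ are positive constants that depend only on $d,r,L$ and $\bar f$. I take $n\ge2$ and write $\|f\|^2=Ef^2(W)$.

### 5.1 Arbitrary Trees

Define
$$\kappa_v(s)=d_v+\sum_{i\ge3}\min\{b_i(v),s\},\qquad \kappa=\max_{T\in\mathcal T}\ \max_{v\in T}\ \max_{s\ge r}\ \frac{2r\,\kappa_v(s)}{r+s},$$
and
$$d^*=\min(d,\ 2r+\kappa).\tag{2}$$
The ratio is monotone between the kinks of $\kappa_v$, so only $s=r$ and the values $b_i(v)>r$ need to be checked.

**Theorem 2** *For $0<\epsilon<1/2$,*
$$\log|\mathcal N_\epsilon|\le C\min\Big\{\epsilon^{-d/r},\ \epsilon^{-2-\kappa/r}\log^{4+\kappa/(2r)}(1/\epsilon)\Big\}.$$

**Theorem 3** *For every $\mathcal T$ and $r>0$, with the supremum taken over all models satisfying Assumptions A–C,*
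$$c\,n^{-2r/(2r+d^*)}\ \le\ \inf_{\hat a}\sup E\|\hat a-a\|^2\ \le\ C\,n^{-2r/(2r+d^*)}\log^2n .$$
*The upper bound is attained by $\hat a_\epsilon$ with $\epsilon=n^{-r/(2r+d^*)}\log n$. The lower bound holds already for uniform $W$ and binary $Y$.*

If every node owns at most $k$ regressors and has at most $q\ge2$ branches, then $d^*\le k+2r(q-1)$. Neither $d$ nor the depth of the tree enters this bound, although the constants in Theorem 3 depend on $d$.

Consider *binary trees with scalar leaves*, in which each leaf owns one regressor and every other node owns none and has two children. With $b$ the largest value of $b_3(v)$,
$$\kappa=\max\Big[1,\ \min\Big\{b,\frac{2rb}{r+b}\Big\}\Big].$$
For $r\ge1/2$ the risk is therefore $O(n^{-1/3}\log^2n)$ in every dimension. A *chain*, which adds one regressor at a time, has $\kappa=1$. For $d=30$ and $r=2$, formula (2) gives the following values.

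| Restriction on individuals | Effective dimension |
|---|---|
| None | 30 |
| One separable group, $d_x=d_z=15$ | 19 |
| Any binary tree with scalar leaves, varying across individuals | 22/3 |
| Any chain, varying across individuals | 5 |

With identical individuals and smooth aggregators, the bivariate rate is available for all binary trees alike. Under heterogeneity their shape matters.

The formula can be read as follows. Accuracy $\delta$ calls for a mixture of about $\delta^{-2}$ types, which accounts for the term $2r$. At a node, the trade-off between the two largest branches is a monotone staircase, which is cheap to describe. A new staircase can be chosen for each value of everything else at that node, and $\kappa_v$ counts those values. The cap $s$ arises because finer distinctions within a branch affect too small a set of regressor values to matter.

### 5.2 One Separable Group

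For the two-node tree, $\kappa=\max(d_x,d_z)$ and
$$d^*=\max(d_x,d_z)+\min(d_x,d_z,2r).$$

**Theorem 4** *For the two-node tree, the minimax risk under Assumptions A and B alone is of exact order $n^{-2r/(2r+d^*)}$. If $2r\le\min(d_x,d_z)$, it is attained by $\hat a_\Theta$ with $2^\ell\asymp n^{1/(4r+\kappa)}$, for every distribution of $W$.*

### 5.3 Linear and Pointwise Estimation

The gains require a nonlinear estimator and a global loss.

**Theorem 5** *Let $W$ be uniform, fix any $\mathcal T$, and take suprema over the models satisfying Assumptions A and B. (i) If $\hat a$ is affine in $Y_1,\dots,Y_n$ given the regressors, then $\sup E\|\hat a-a\|^2\ge cn^{-2r/(2r+d)}$. (ii) For any estimator and any point $w$, $\sup E\{\hat a(w)-a(w)\}^2\ge cn^{-2r/(2r+d)}$.*

Part (i) covers kernel, local polynomial and series estimators whose tuning does not use the outcomes. Its proof is a version of the quadratic hull argument in Donoho and Johnstone (1998).

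## 6 Choice of Input Parameters

The family $\mathcal T$ need not be known. On half of the sample, compute $\hat a_\epsilon$ for each of the finitely many families and each $(r,L)$ in a finite list. Select among the results by least squares on the other half. By inequality (3) in the appendix, this at most doubles the risk of the best candidate and adds $O(1/n)$. The rate of Theorem 3 is thus attained simultaneously for all families and all listed $(r,L)$.

## 7 Computation

The estimator $\hat a_\epsilon$ is not practical. For the two-node tree there is a feasible substitute. The *max-norm* of a matrix is the smallest $t$ such that its entries are inner products of row and column vectors of squared length at most $t$. Let $\Theta'$ be the set of matrices with entries in $[0,1]$ and max-norm at most $1+d_z\log_2N$. Let $\hat a_{\Theta'}$ minimize the mean squared residual over $\Pi_\ell\Theta'$ to within $1/n$. This is a semidefinite program. The relaxation is the one studied by Srebro and Shraibman (2005); a related treatment of threshold matrices is in Hazan, Kale and Shalev-Shwartz (2012).

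For deep trees there is an obstacle. Let $\sigma_1,\dots,\sigma_d\in\{-1,1\}^N$ be unknown. A *noisy parity example* consists of a uniform index $(i_1,\dots,i_d)$ and the product $\prod_j\sigma_j(i_j)$, with its sign flipped with probability $1/4$.

**Assumption D** *For every $\nu<d/2$, no randomized algorithm running in time polynomial in $N$ can use $N^\nu$ examples to predict the product at a new uniform index with probability tending to one, uniformly in $\sigma_1,\dots,\sigma_d$.*

This is an unproved conjecture. It agrees with the best known algorithms and with lower bounds for broad classes of algorithms (Barak and Moitra, 2016; Feldman, Perkins and Vempala, 2018).

**Theorem 6** *(i) For the two-node tree, under Assumptions A and B, $\hat a_{\Theta'}$ with $2^\ell\asymp n^{1/(4r+\kappa)}$ is computable in time polynomial in $n$ and has risk at most $Cn^{-2r/(4r+\kappa)}\log n$.*

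*(ii) Under Assumption D, for any $\mathcal T$ and $0<D<d/2-r$, no estimator that can be evaluated in polynomial time has risk $O(n^{-2r/(2r+D)})$ uniformly under Assumptions A–C.*

A $T$-separable function is also separable for the two-node tree obtained by cutting any edge of $T$. For a known chain with $d$ even, and under Assumption D, the best effective dimension in polynomial time therefore lies between $d/2-r$ and $d/2+2r$. Without a time limit it is at most $2r+1$.

## 8 Extensions

In demand analysis utility is separable and quantities are observed. The demand functions need not satisfy Definition 1, but a similar argument applies to them.

Let $W=(p,y)\in[1,2]^d\times[0,1]$ be prices and income, and let $Y=\varphi(W,\varepsilon)$ be the demand for a given good, with $\varphi$ jointly measurable. Each consumer's utility is separable in quantities for a tree of her own. Its leaves are the individual goods, and its other nodes own no goods and have between two and $k$ children.

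**Theorem 7** *Suppose that each subutility $g_v$ is continuous, nondecreasing and locally nonsatiated, and that it generates a single-valued demand that is nondecreasing in group expenditure. If $\varepsilon$ is independent of $W$ and Assumption C holds, then mean demand can be estimated with risk at most $Cn^{-1/(k+1)}$.*

No smoothness or homotheticity is imposed. Binary utility trees give $n^{-1/3}$ for any fixed number of goods. I have not shown that this exponent is optimal.

## 9 Conclusions

Individual weak separability places no restriction on the marginal rates of substitution of a regression function. When nested, it nevertheless yields a minimax exponent that stays bounded away from zero as regressors are added, and formula (2) gives that exponent for every tree. The exact logarithmic factor in Theorem 3 remains open. So does the further gain from requiring individuals to be smooth or monotone in the regressors themselves, since the lower bound uses the full freedom of Definition 1.

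## A Proofs

A function is *binary* if its values are 0 and 1. Since $\varphi=\int_0^1I(\varphi>t)\,dt$ and $I(\varphi>t)$ is separable for the same tree, every $a\in\mathcal A(\mathcal T)$ is a mean of binary separable functions. The root aggregator of such a function can be taken to be binary everywhere.

I use three standard facts.

1. If $0\le Y\le1$, then least squares over a fixed finite set $\mathcal N$ of $[0,1]$-valued functions satisfies (Györfi et al., 2002, Theorem 7.1)
$$E\|\hat a-a\|^2\le2\min_{f\in\mathcal N}\|f-a\|^2+C(1+\log|\mathcal N|)/n.\tag{3}$$
2. A Hölder ball intersected with a sup-norm ball about a constant has $\epsilon$-entropy of order $\epsilon^{-d/r}$, in both $L^\infty$ and $L^2$ (Kolmogorov and Tikhomirov, 1961).
3. For a set $S$ in a Euclidean space, let $G(S)=E\sup_{f\in S}\langle\xi,f\rangle$ with $\xi$ standard normal. Then $G(S)\le\max_{f\in S}|f|\sqrt{2\log|S|}$. By Sudakov's inequality, the convex hull of $S$ is covered by $\exp\{CG(S)^2/\delta^2\}$ balls of radius $\delta$ (Ledoux and Talagrand, 1991, chapter 3).

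Fix $T$, and let $\mathcal D=\{2a-1:a\in\mathcal A(\{T\})\}$. This set is closed under countable convex combinations.

**Lemma 1** *$\mathcal D$ is symmetric and contains $\varphi-\varphi'$ for all binary $T$-separable Borel functions $\varphi,\varphi'$. If $f\in\mathcal D$ and $\psi_1,\dots,\psi_d$ are Borel functions bounded in absolute value by one, then $f(w)\prod_j\psi_j(w_j)\in2^d\mathcal D$.*

Proof: Replacing each $m_v(w_{F_v},g)$ by $-m_v(w_{F_v},-g)$ shows that $-\varphi$, and hence $1-\varphi$, is separable. This gives symmetry. An equal mixture of $\varphi$ and $1-\varphi'$ gives the second claim.

Next, $\varphi\,I(w_j\in B)$ is separable for binary $\varphi$. To see this, consider the path from the owner of $w_j$ to the root. Make the non-root aggregators on it positive by exponentiating them and undoing this at their parents. Let the owner return zero if $w_j\notin B$, and let each of its ancestors return zero when its argument on the path is nonpositive. Monotonicity is preserved.

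Writing $f=E\{\varphi-(1-\varphi)\}$ now shows that $fI(w_j\in B)\in\mathcal D$. Since $\psi_j=\int_0^1\{I(\psi_j>t)-I(\psi_j<-t)\}\,dt$, making $t$ part of the type gives $f\psi_j\in2\mathcal D$. Repeat for each $j$. □

The next lemma uses two grids. Fix a node $v$ with $q$ branches, a power of two $N$, and numbers $0\le\alpha_i\le\beta_i\le b_i(v)$. Cut each coordinate owned by $v$ into $N$ equal intervals. In branch $i$ perform $\lfloor\alpha_i\log_2N\rfloor$ steps, each of which halves all intervals of one coordinate, moving to the next coordinate when the current one has $N$ intervals. The resulting boxes are the *coarse cells*. Continuing to $\lfloor\beta_i\log_2N\rfloor$ steps gives the *fine cells*. Coordinate $j$ then has $N_j\le N$ fine intervals. Let $R$ be the number of fine cells in a coarse cell.

Branch $i$ has $M_i$ coarse configurations, where $N^{\alpha_i}/2<M_i\le N^{\alpha_i}$. Number them $u_i=0,\dots,M_i-1$ in mixed radix, so that $u_i$ is a sum of functions of single coordinates. A *layer* is a level set of $u_1+\dots+u_q$. The number of layers lies between $\max_iM_i$ and $d\max_iM_i$.

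**Lemma 2** *If $\tau$ is constant on fine cells, $|\tau|\le1$, and $\tau$ vanishes outside a union $\Omega$ of $\Lambda$ layers, then $\tau\in C\Lambda\sqrt R\,\mathcal D$.*

Proof: First let $\tau$ be binary, constant on coarse cells and supported on the layer $\sum u_i=t$. On this layer the index of the parent branch, if any, is determined by the indices of the child branches. So $\tau$ agrees there with a binary function $\tilde\tau$ of $w_{F_v}$ and the child indices, and
$$\tau=I\Big(\sum_iu_i+\tilde\tau>t\Big)-I\Big(\sum_iu_i>t\Big).$$
Both indicators are $T$-separable. For the first, node $v$ returns the sum of its children's indices plus $\tilde\tau$. This is nondecreasing in each integer argument because $\tilde\tau$ falls by at most one, and it extends to real arguments by rounding down. Every other node adds its children's outputs to the terms for its own coordinates, and the root also applies the threshold. Thus $\tau\in\mathcal D$ by Lemma 1.

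Splitting into layers, positive and negative parts, and level sets, any function that is constant on coarse cells, bounded by one and supported on $\Omega$ lies in $2\Lambda\mathcal D$.

Now let $\mathcal K$ be the convex hull of the products $\sigma\tau'$. Here $\tau'$ is a sign on each coarse cell in $\Omega$ and zero elsewhere, and $\sigma=\prod_j\sigma_j(w_j)$, with $\sigma_j$ a sign on each fine interval. By Lemma 1, $\mathcal K\subset2^{d+1}\Lambda\mathcal D$.

Let $h$ be any vector indexed by the fine cells in $\Omega$, and $h_B$ its restriction to a coarse cell $B$. Draw the signs in $\sigma$ independently and then choose $\tau'$ optimally. Khintchine's inequality $E|\sum\pm c_i|\ge2^{-1/2}|c|_2$, applied to one coordinate at a time together with Minkowski's inequality, gives
$$\max_{f\in\mathcal K}\langle h,f\rangle\ge\sum_BE|\langle h_B,\sigma\rangle|\ge2^{-d/2}\sum_B|h_B|_2\ge\frac{|h|_1}{2^{d/2}\sqrt R}\ge\frac{\langle h,\tau\rangle}{2^{d/2}\sqrt R}.$$
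By the separating hyperplane theorem, $\tau\in2^{d/2}\sqrt R\,\mathcal K$. □

**Proof of Theorem 1**

(i) Choose $T$ and $v$ with $b_1+b_2=\bar b$. Write $f=\Pi_0f+\sum_{\ell\ge1}(\Pi_\ell f-\Pi_{\ell-1}f)$. By (1), term $\ell$ is bounded by $C\eta2^{-\ell r}$. It is a polynomial on each dyadic cube of side $2^{-\ell}$. It is therefore a sum of $\bar r^d$ functions $\tau(w)\prod_j\psi_j(w_j)$, where $\tau$ is constant on these cubes, $|\tau|\le C\eta2^{-\ell r}$, and $\psi_j\in[0,1]$ is a power of the rescaled coordinate within the cube.

Use Lemma 2 with $N=2^\ell$, all $\beta_i=b_i$, $\alpha_1=b_2$, and $\alpha_i=b_i$ for $i\ge2$. Then $\Lambda\le dN^{b_2}$ and $R=N^{b_1-b_2}$. With Lemma 1, term $\ell$ lies in $C\eta2^{-\ell(r-\bar b/2)}\mathcal D$. These factors are summable, so $2f\in\mathcal D$ for small $\eta$.

(ii) Always $\kappa_v(s)\le d-b_1(v)-b_2(v)$. Hence $2r+\kappa\le2r+d-\bar b<d$. By Theorem 2, which is proved independently below, $\mathcal A_r$ then has entropy $o(\epsilon^{-d/r})$ for every $L$. By the second fact, it cannot contain the stated ball. □

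In the next two lemmas $\Gamma$ is a product grid with $N$ points per coordinate. Probabilities and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to the uniform distribution on $\Gamma$. Put
$$Q(N,M)=\max_{T\in\mathcal T}\max_{v\in T}N^{d_v}\prod_{i\ge3}\min\{N^{b_i(v)},M\}.$$

**Lemma 3** *For each integer $M\ge1$ there is a set of at most $\exp\{CMQ(N,M)\}$ binary functions on $\Gamma$ that comes within $2d/M$, in $\|\cdot\|_1$, of every binary function separable for a tree in $\mathcal T$.*

Proof: Take a non-root node $v$. Let $z$ collect the regressors owned by $v$ and its descendants, and $x$ the others. Then $\varphi=\Phi\{x,g_v(z)\}$, with $\Phi$ binary and nondecreasing in its last argument.

For $j=0,\dots,M-1$, let $t_j$ be the smallest $t$ with $P(g_v\le t)>j/M$, and let $t_M=\infty$. Then $P(t_j<g_v<t_{j+1})\le1/M$. Round the output of $m_v$ down to the nearest $t_j$, sending outputs below $t_0$ to $t_0$. For fixed $x$, $\Phi$ jumps at most once, so the rounding changes $\varphi$ only when $g_v$ lies in one particular interval $(t_j,t_{j+1})$. Since $x$ and $z$ are independent, $\varphi$ changes with probability at most $1/M$.

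The sets $\{x:\Phi(x,t_j)=1\}$ are nested, so at most $N^{d_x}+1$ of them are distinct. Merge the $t_j$ that give the same set. The function remains $T$-separable, and $m_v$ now has at most
$$M_v=\min(M,\ N^{d_z},\ N^{d_x}+1)$$
possible outputs. Do this at each non-root node in turn. Later steps do not enlarge earlier ranges, and the total error is at most $2d/M$. Relabel the outputs so that they lie in $\{1,\dots,M_v\}$.

It remains to count the aggregators. At a node $v$, the edge leading to branch $i$ carries at most $M$ labels, and at most $2N^{b_i(v)}$. For each of the $N^{d_v}$ values of $w_{F_v}$, the aggregator is determined by the set of tuples of edge labels for which its output is at least the label on the parent edge. At the root, use the set on which the output is one. This set is monotone in each label.

Fix the labels on all edges except those of the two largest branches. What is left is bounded by a staircase in an array of size at most $M\times M$, or by a threshold if there is only one edge. It has at most $4^M$ possibilities. So $m_v$ has at most $4^{2^dMQ(N,M)}$ possibilities. Multiply over nodes and add over trees. □

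**Lemma 4** *Let $M=2^J$, with $J\ge0$ an integer, and let $\delta>0$. Then $\mathcal A(\mathcal T)$ can be partitioned into at most $\exp\{C(J+1)^2Q(N,M)/\delta^2\}$ classes such that two members of a class differ on $\Gamma$ by $f'+f''$, with $\|f'\|_2\le2\delta$ and $\|f''\|_1\le4d/M$.*

Proof: For each binary separable $\varphi$ on $\Gamma$, let $\varphi_j$ be its approximation from Lemma 3 at level $2^j$, and let $\varphi_{-1}=0$. The increments $\varphi_j-\varphi_{j-1}$ take values in $\{-1,0,1\}$, so their squared norms are at most $6d2^{-j}$. For $j\le J$ they range over at most $\exp\{C2^jQ(N,M)\}$ functions. Adding the resulting bounds on $G$ shows that the set $S$ of all $\varphi_J$ has
$$G(S)\le C(J+1)\sqrt{Q(N,M)}.$$
On $\Gamma$, each $a$ is a convex combination of binary separable functions. It is hence within $2d/M$ in $\|\cdot\|_1$ of a point in the convex hull of $S$. Cover that hull by Sudakov's inequality, and classify $a$ by a ball containing this point. □

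**Lemma 5** *Let $A_\ell=2^{-\ell r}$ and let $P_\ell$ be the uniform distribution on $\Gamma_\ell$. If $f\in\mathcal H(r,2L)$ and $|f|\le1$, then for every integer $K\ge0$,*
$$\int f^2\le CA_K^2+C\sum_{\ell=1}^KA_\ell^2\,P_\ell(|f|>A_\ell).$$

Proof: By (1) there is a $C_0\ge1$ such that $|f|\le C_0A_\ell$ on any dyadic cube of level $\ell$ at all of whose grid points $|f|\le A_\ell$. The set $\{|f|>C_0A_\ell\}$ thus has volume at most $\bar r^dP_\ell(|f|>A_\ell)$. Now integrate
$$f^2\le C_0^2A_K^2+C_0^2\sum_{\ell=1}^KA_{\ell-1}^2I(|f|>C_0A_\ell).\qquad\square$$

**Proof of Theorem 2**

The first bound is the entropy of the Hölder ball. For the second, fix $\delta<1/2$ and let $K$ be the largest integer with $A_K\ge\delta$. For $1\le\ell\le K$, define $s_\ell$ by $\delta^{-2}=2^{\ell(r+s_\ell)}$. Then $s_\ell\ge r$. Let $M_\ell$ be the smallest power of two that is at least $2^{\ell s_\ell}=A_\ell/\delta^2$. By the definition of $\kappa$,
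$$Q(\bar r2^\ell,M_\ell)\le C\max_{T,v}2^{\ell\kappa_v(s_\ell)}=C\max_{T,v}\delta^{-2\kappa_v(s_\ell)/(r+s_\ell)}\le C\delta^{-\kappa/r}.$$

Apply Lemma 4 on each $\Gamma_\ell$ with $M=M_\ell$, and intersect the $K$ partitions. Both $K$ and $\log M_\ell$ are at most $C\log(1/\delta)$. The logarithm of the number of classes is therefore at most $C\delta^{-2-\kappa/r}\log^3(1/\delta)$.

Let $f$ be the difference of two members of $\mathcal A_r$ in one class. By the Chebyshev and Markov inequalities on $\Gamma_\ell$,
$$A_\ell^2P_\ell(|f|>A_\ell)\le4\|f'\|_2^2+2A_\ell\|f''\|_1\le(16+8d)\delta^2 .$$
Lemma 5 gives $\int f^2\le C\delta^2\log(1/\delta)$. Take $\delta=c\epsilon/\sqrt{\log(1/\epsilon)}$ and choose one member of $\mathcal A_r$ from each class that contains one. □

**Proof of Theorem 3**

By (3) and Assumption C, the risk of $\hat a_\epsilon$ is at most $2\bar f\epsilon^2+C(1+\log|\mathcal N_\epsilon|)/n$. For the stated $\epsilon$, Theorem 2 bounds the last term by $Cn^{-2r/(2r+d^*)}\log^2n$. This proves the upper bound.

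For the lower bound, choose $T,v,s$ attaining $\kappa$. Since $\kappa_v$ is constant beyond $b_2$, I may assume that either $r\le s\le b_2$ or $s=r>b_2$. Put $\nu=\min\{d,\ r+s+\kappa_v(s)\}$. In the first case $r+s+\kappa_v(s)\le b_1+b_2+\kappa_v(s)\le d$. So in both cases
$$d^*=\frac{2r\nu}{r+s}.\tag{4}$$
For each power of two $N$, I construct a union $\Omega$ of $\Lambda$ layers, with volume $\rho$ and containing $S$ fine cells, such that
$$\Lambda\sqrt R\le CN^r,\qquad\rho\asymp N^{r-s},\qquad S\asymp N^\nu.\tag{5}$$

*Case $r\le s\le b_2$.* Take $\alpha_i=\beta_i=\min(b_i,s)$. Then $R=1$, $M_1=M_2\asymp N^s$, and the total number of cells is of order $N^{2s+\kappa_v(s)}$. Let $\Omega$ consist of the $\Lambda=\lceil N^r/2\rceil\le M_1$ largest layers. There are at most $dM_1$ layers, each of volume at most $1/M_1$. Hence $\Lambda/(dM_1)\le\rho\le\Lambda/M_1$, and (5) follows.

*Case $s=r>b_2$.* Take $\alpha_1=b_2$, $\beta_1=\min(b_1,2r-b_2)$, and $\alpha_i=\beta_i=b_i$ for $i\ge2$. Let $\Omega$ be the whole cube. Then $\Lambda\le dN^{b_2}$ and $R\asymp N^{\beta_1-b_2}$, so $\Lambda\sqrt R\le CN^r$. Moreover $S\asymp N^{d-b_1+\beta_1}=N^\nu$, because $\kappa_v(r)=d-b_1-b_2$. Again (5) holds.

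Let $\psi$ be a nonzero, infinitely differentiable function with period one and values in $[0,1]$ that vanishes near the integers. Set $\Psi(w)=\prod_j\psi(N_jw_j)$. For $\tau$ equal to an arbitrary sign on each fine cell in $\Omega$ and zero elsewhere, put
$$a_\tau=1/2+c_0N^{-r}\tau\Psi .$$
By (5) and Lemmas 1 and 2, $a_\tau$ is a mean of binary $T$-separable functions if $c_0$ is small. The function $\tau\Psi$ is smooth, and its derivatives of order $j\le\bar r$ are bounded by $CN^j$. So for small $c_0$, also $a_\tau\in\mathcal H(r,L)$ and $1/4\le a_\tau\le3/4$. With $W$ uniform, these models satisfy Assumptions A–C, and $Y$ is Bernoulli with mean $a_\tau(W)$.

Flipping one sign moves $a_\tau$ by a squared distance
$$\Delta\asymp N^{-2r}\rho/S\asymp N^{-(r+s+\nu)}.$$
The Kullback–Leibler divergence between the two sample distributions is at most $16n\Delta/3$. Choose $N\asymp n^{1/(r+s+\nu)}$ such that $n\Delta\le1/8$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the risk of any estimator, averaged over $\tau$, is at least
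$$cS\Delta\asymp N^{-(r+s)}\asymp n^{-(r+s)/(r+s+\nu)}.$$
By (4), this is $n^{-2r/(2r+d^*)}$. □

**Proof of Theorem 4**

The lower bound is in Theorem 3. If $2r>\min(d_x,d_z)$, then $d^*=d$, and (3) applied to a sup-norm net of the Hölder ball gives the upper bound for every distribution of $W$.

Otherwise, note that the restriction of $a$ to $\Gamma_\ell$ lies in $\Theta$, and that the functions $\Pi_\ell\theta$ are uniformly bounded. Let $\zeta_i$ be independent random signs. Use symmetrization, and then the contraction inequality, first for the squared loss and then for the weights $\lambda_j$ in (1) (Ledoux and Talagrand, 1991, Theorem 4.12). This gives
$$E\|\hat a_\Theta-a\|^2\le CN^{-2r}+C\sum_{j=1}^{\bar r^d}E\sup_{\theta\in\Theta}\Big|\frac1n\sum_{i=1}^n\zeta_i\,\theta\{\gamma_j(W_i)\}\Big|.\tag{6}$$
Each supremum is attained at a binary separable matrix. Such a matrix has the form $I\{g(z)-t(x)>0\}$, and the functions $g-t$ on the grid form a linear space of dimension at most $2N^\kappa$. These matrices therefore have VC dimension at most $2N^\kappa$, and each expectation is at most $C\sqrt{N^\kappa/n}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8). Take $N\asymp n^{1/(4r+\kappa)}$. □

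**Proof of Theorem 5**

(i) Cut every coordinate into $N\asymp n^{1/(2r+d)}$ intervals and define $a_\tau$ as above, with $\Omega$ the whole cube. If $\tau$ is a product $\sigma=\prod_j\sigma_j(w_j)$, then $a_\sigma\in\mathcal A_r$ by Lemma 1.

Given the regressors, the mean squared error of an affine estimator at any point is a polynomial of degree two in the cell values of $\tau$, since the outcomes are independent Bernoulli variables. With independent random signs in the $\sigma_j$, the cell values of $\sigma$ have mean zero and are uncorrelated. The average risk over $\sigma$ thus equals the average risk over fully independent signs $\tau$. By Assouad's lemma, the latter is at least $cn^{-2r/(2r+d)}$.

(ii) Compare $1/2$ with $1/2$ plus a smooth product bump centered at $w$, of width $h=n^{-1/(2r+d)}$ and height $c_0h^r$. Both lie in $\mathcal A_r$ by Lemma 1. With binary outcomes, the divergence between the samples is at most $Cc_0^2$. Apply the two-point bound (Tsybakov, 2009, Theorem 2.2). □

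**Proof of Theorem 6**

(i) Sort the columns of a binary separable matrix by decreasing $g$. Each row is then the indicator of an initial segment. With $t=1+\lfloor d_z\log_2N\rfloor$, this segment is a disjoint union of at most $t$ dyadic intervals with lengths in $\{1,2,\dots,2^{t-1}\}$. Each column lies in $t$ such intervals. The corresponding incidence vectors show that the max-norm is at most $t$. Hence $\Theta\subset\Theta'$, and (6) holds for $\Theta'$ with an extra term $1/n$.

By Grothendieck's inequality, the unit max-norm ball lies in twice the convex hull of the rank one sign matrices (Srebro and Shraibman, 2005). There are at most $2^{2N^\kappa}$ of these. Each expectation in (6) is therefore at most $C\sqrt{N^\kappa/n}\,\log n$.

Finally, a matrix has max-norm at most $t$ exactly when it is the off-diagonal block of a positive semidefinite matrix with diagonal entries at most $t$. That matrix has order at most $2N^\kappa\le Cn$, so the bounded convex program can be solved to accuracy $1/n$ in polynomial time.

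(ii) Suppose such an estimator exists. Choose $\eta>0$ with $r+D+\eta<d/2$ and put $n=\lceil N^{2r+D+\eta}\rceil$. Generate each of $n$ observations as follows.

- With probability $1-4c_0N^{-r}$, draw $W$ uniformly and let $Y$ be a fair coin.
- Otherwise take a new parity example and draw $W$ uniformly in the cell it indexes. With probability $\Psi(W)$ let $Y$ indicate a positive label, and otherwise toss a fair coin.

Then $W$ is uniform and $E(Y\mid W)=a_\sigma(W)$, with $a_\sigma\in\mathcal A_r$ as in the preceding proof. The number of examples used is $O_p(N^{r+D+\eta})$. The estimator has risk $o(N^{-2r})$, uniformly in $\sigma$.

Given a new index, draw a uniform point in the part of its cell where $\Psi$ exceeds half its maximum. There $|a_\sigma-1/2|\ge cN^{-r}$. By Markov's inequality, the sign of $\hat a-1/2$ at that point equals the parity with probability tending to one. This contradicts Assumption D. □

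**Proof of Theorem 7**

Let $\mathcal E_v(t,p)$ be the expenditure function of $g_v$. Rescale each subutility to its money metric at unit prices, so that $\mathcal E_v(t,\mathbf 1)=t$. Hicksian demand $h_v=\nabla_p\mathcal E_v$ is nondecreasing in $t$ by normality. For $t'\ge t$, the difference $\mathcal E_v(t',p)-\mathcal E_v(t,p)$ is therefore nondecreasing in $p$. Comparing with the prices $\mathbf 1$ and $2\cdot\mathbf 1$ gives
$$t'-t\le\mathcal E_v(t',p)-\mathcal E_v(t,p)\le2(t'-t).\tag{7}$$
Separability gives the recursion
$$\mathcal E_v(t,p)=\min\Big\{\sum_c\mathcal E_c(t_c,p):m_v(\{t_c\})\ge t\Big\}.\tag{8}$$
It follows that $0\le m_v\le\sum_ct_c$, and that a minimizer in (8) has all $t_c\le2t$.

Set $B_{\rm root}=1$, and $B_c=2B_v+3$ for each child $c$ of $v$. For $0<\mu\le1$, classify consumers by their tree and by the values of each $\lfloor m_v/\mu\rfloor$ on the lattice of mesh $\mu$ in $\prod_c[0,B_c]$. The staircase count in Lemma 3, with $k+1$ edges, shows that there are at most $\exp(C\mu^{-k})$ classes.

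Take two consumers in one class and mark the second with a tilde. I claim that $|\mathcal E_v-\tilde{\mathcal E}_v|\le C\mu$ for $t\le B_v$. At a leaf both functions equal $pt$. At any other node, take the first consumer's minimizer in (8) at $t+\mu$ and round it up to the lattice. Its coordinates are at most $B_c$, and it gives the second consumer subutility at least $t$. By induction and (7), it costs her at most $\mathcal E_v(t,p)+C\mu$. The claim follows by symmetry.

Now work at the root, and let $j$ be the good in question. For $t\le1$, both expenditure functions are concave in $p_j$, with derivatives $h_j,\tilde h_j\in[0,2]$. So $h_j-\tilde h_j$ is bounded and has total variation at most four in $p_j$. Integration by parts gives
$$\int_1^2(h_j-\tilde h_j)^2\,dp_j\le C\sup|\mathcal E-\tilde{\mathcal E}|\le C\mu .$$
Marshallian demand is $h_j\{V(p,y),p\}$, where $\mathcal E\{V(p,y),p\}=y$ and $V\le1$. By (7), $|V-\tilde V|\le C\mu$. Normality and (7) also make $\tilde h_j$ Lipschitz in $t$ with constant two. Substituting $y=\mathcal E(t,p)$, for which $dy\le2\,dt$, shows that the two demand functions are within $C\sqrt\mu$ in $L^2$.

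Individual demands thus have $2^{-i}$-nets of size $\exp(C2^{2ik})$. Chaining as in Lemma 4 down to $\delta=2^{-J}$ gives a $\delta$-net $S$ with
$$G(S)\le C\sum_{i=0}^J2^{i(k-1)}\le C\delta^{1-k}.$$
Every mean demand is within $\delta$ of the convex hull of $S$. By Sudakov's inequality, mean demands have a $2\delta$-net of size $\exp(C\delta^{-2k})$, whose members may be truncated to $[0,1]$. Apply (3) with $\delta^2\asymp n^{-1/(k+1)}$. □
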